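\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,enumitem,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\minimize}{minimize}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bfseries Completeness of Gabay duality for frugal splitting schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gabay duality pairs splitting algorithms whose iterates determine one another with no assumption on the problem. We prove a converse for stationary linear schemes that call each operator once per iteration, are consistent, and carry no redundant state. Either two such schemes are linked by Gabay identities, or each converges globally on a smooth inclusion on which the other has an attracting cycle. For exact resolvent schemes that converge on all convex problems, the separating problem can be a smooth, coercive, weakly convex minimization problem with one stationary point. Moreover, every pattern of success and failure occurs on any finite list of pairwise inequivalent schemes, for instance ADMM with different penalties and block orders. Convexity creates no further exact duality: if the linear rate of one scheme is a function of that of another on one-dimensional strongly convex problems with Lipschitz derivatives, then the two are linked by Gabay identities. Finally, we classify schemes by their spectral radii on linear problems. Monotone linear problems admit one further equivalence, rational filtering, and convex quadratic problems admit one more, transposition.
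\end{abstract}

\section{Introduction}

Our starting point is the problem
\begin{equation}\label{primal}
\minimize_{x,z}\quad f(x)+g(z)\quad\text{subject to}\quad Ax+Bz+d=0,
\end{equation}
together with the inclusion
\begin{equation}\label{inclusion}
\text{find } p \text{ such that}\quad 0\in H_1(p)+\dots+H_n(p),
\end{equation}
where $n\ge2$ and the $H_i$ are set-valued operators on a real Hilbert space. If the constraint in \eqref{primal} reads $x=z$, we obtain \eqref{inclusion} by taking $H_1=F:=\partial f$ and $H_2=G:=\partial g$. In general we may take the dual operators $D_F=-AF^{-1}(-A^*\cdot)-d_F$ and $D_G=-BG^{-1}(-B^*\cdot)-d_G$, where $d_F+d_G=d$.

Gabay \cite{gabay} found that, for convex problems, the alternating direction method of multipliers (ADMM) is the Douglas--Rachford method (DR) applied to the dual. Tseng \cite{tseng} related the alternating minimization algorithm (AMA) to forward--backward splitting (FBS) in the same way. Calcan, De~Marchi and Lindstrom \cite{cdl} showed that both relationships hold for arbitrary operators, and added a third, between backward--backward splitting (BBS) and its primal form PBBS. In each case a resolvent Moreau identity yields linear \emph{Gabay identities} between the two sequences, through which convergence results pass from one method to the other.

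It is natural to ask whether there are other dualities. Two methods might be linked by a nonlinear change of variables that depends on the problem. They might succeed on the same problems although their iterates are unrelated, or one might succeed whenever the other does. The two block orders of ADMM are a test case. They are known to be related when one resolvent is affine \cite{yanyin}; see also \cite{bm}.

The closest earlier work is that of Zhao, Lessard and Udell \cite{zlu} and Lessard and Udell \cite{lu}. They \emph{define} two algorithms to be equivalent when their oracle calls coincide, up to time shifts and transformations such as Moreau's, and test this with transfer functions. A negative test shows that the sequences differ, but it does not compare their convergence. Ryu \cite{ryu} characterizes DR among two-operator splittings that store a single vector. For nonconvex ADMM there are convergence theorems for large penalties \cite{lipong,tp} and counterexamples \cite{ccdl}. We know of no earlier result that deduces the equivalence of two methods from their convergence behavior.

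\paragraph{Contributions}
We work with the \emph{schemes} of Definition~\ref{def:scheme}. These are stationary linear iterations, with any finite amount of memory, that call each operator once per iteration. A scheme is \emph{stable} if it uses only resolvents, solves \eqref{inclusion} exactly, and converges on all solvable finite-dimensional convex problems. Our main result shows that Gabay duality is complete for these classes.

\begin{theorem}[Completeness of Gabay duality]\label{thm:main}
Let $S$ and $S'$ be schemes that are consistent and have no redundant state (Assumption~\ref{ass}). The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item their transfer matrices agree up to time shifts (Definition~\ref{def:equiv});
\item for all set-valued operators, fixed linear Gabay identities convert the runs of each scheme into runs of the other, as in Proposition~\ref{prop:identities};
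\item $S$ converges on every smooth, Lipschitz, finite-dimensional inclusion on which $S'$ converges;
\item on one-dimensional problems $H_i=f_i'$, with each $f_i$ strongly convex and $f_i'$ Lipschitz, the rate of $S$ is a function of the rate of $S'$.
\end{enumerate}
If both schemes are stable, these are also equivalent to:
\begin{enumerate}[label=(\roman*),resume]
\item $S$ converges on every smooth, coercive, weakly convex minimization problem on which $S'$ converges.
\end{enumerate}
\end{theorem}

That (i) implies the rest is the easy direction (Proposition~\ref{prop:identities}); it is essentially the shift equivalence of \cite{lu}. The converses follow from Theorems~\ref{thm:indep} and~\ref{thm:rates}. Conditions (iii) and (v) are one-sided, so none of these schemes is strictly safer than another. Theorem~\ref{thm:indep} proves more: on a finite list of pairwise inequivalent schemes, any prescribed sublist can be made to converge globally while all the others have attracting cycles. Corollary~\ref{cor:admm} applies this to the penalty and block order of ADMM.

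Linear problems do admit further dualities, which we classify in Theorem~\ref{thm:linear}. Table~\ref{tab:summary} summarizes the results. Methods with repeated calls, varying coefficients or nonlinear extrapolation lie outside our scope.

\begin{table}[htb]
\centering
\begin{tabular}{llll}
\textbf{Problems}&\textbf{Shared property}&\textbf{Exactly when}&\textbf{Theorem}\\
\midrule
smooth inclusions&convergence&shift&\ref{thm:indep}\\
weakly convex (stable schemes)&convergence&shift&\ref{thm:indep}\\
strongly convex, on $\R$&linear rate&shift&\ref{thm:rates}\\
small strongly monotone linear&spectral radius&filter&\ref{thm:linear}\\
small strongly convex quadratic&spectral radius&filter, transposition&\ref{thm:linear}
\end{tabular}
\caption{When two schemes behave alike on a whole class of problems.}
\label{tab:summary}
\end{table}

\paragraph{Outline}
Section~\ref{sec:background} introduces schemes. Section~\ref{sec:gabay} derives the Gabay identities and two tools for the converses. Section~\ref{sec:convergence} treats convergence, and section~\ref{sec:rates} treats rates.

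\section{Background and Preliminaries}\label{sec:background}

We write $\one$ for the vector of ones and $\e_i$ for the coordinate vectors. Real matrices act componentwise on tuples of vectors. A function $f$ is $\sigma$-weakly convex if $f+\frac\sigma2\|\cdot\|^2$ is convex. We use the state-space description of algorithms, as in \cite{lu}.

\begin{definition}[Scheme]\label{def:scheme}
A \emph{scheme} $S$ consists of real matrices $P$, $Q$, $R$, $L$ of sizes $m\times m$, $m\times n$, $n\times m$, $n\times n$. The matrix $L$ has diagonal entries $\gamma_i\ge0$ and is lower triangular in some ordering of the operators. A \emph{run} is a sequence $w^k=(y^k,p^k,u^k)$ satisfying
\begin{equation}\label{scheme}
y^{k+1}=Py^k+Qu^k,\qquad p^k=Ry^k-Lu^k,
\end{equation}
and $u_i^k\in H_i(p_i^k)$ for all $i$. The scheme \emph{converges} on a problem if every run converges. Its \emph{rate} $r_S(H)$ is the supremum over runs of $\limsup_k\|w^{k+1}-w^k\|^{1/k}$. Its \emph{transfer matrix} is
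\[
W(\zeta)=R(\zeta I-P)^{-1}Q-L.
\]
\end{definition}

The $i$th call prescribes $p_i+\gamma_iu_i$. It therefore evaluates the resolvent $J_{\gamma_iH_i}$, or $H_i$ itself if $\gamma_i=0$.

Suppose that each $H_i$ is Lipschitz and $H_i+\sigma I$ is monotone, with $\sigma\gamma_i<1$. Induction over the calls shows that $p^k$, $u^k$ and $y^{k+1}=T(y^k)$ are Lipschitz functions of $y^k$, and that they are smooth if the $H_i$ are. It also shows that a bounded perturbation of the $H_i$ within this class changes $T$ by at most a constant times the supremum norm of the perturbation. For linear operators $M=\diag(M_1,\dots,M_n)$, the map $T$ is the matrix $T(M)=P+QM(I+LM)^{-1}R$.

\begin{assumption}\label{ass}
Every scheme is assumed to satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item (Consistency) $P^k$ converges to a rank-one matrix $ab^\top$ with $Ra=\one$ and $b^\top Q=-\eta\one^\top$ for some $\eta>0$.
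\item (No redundant state) $(\zeta I-P,\ Q)$ and $(\zeta I-P^\top,\ R^\top)$ have rank $m$ for all complex $\zeta\neq0$.
\end{enumerate}
\end{assumption}

Condition (ii) is used only in Proposition~\ref{prop:identities}. By (i), $1$ is a simple eigenvalue of $P$, all other eigenvalues lie in the open unit disc, and
\begin{equation}\label{pole}
W(\zeta)=-\frac{\eta}{\zeta-1}\one\one^\top+\text{a matrix with no pole in }|\zeta|\ge1.
\end{equation}

\begin{remark}
Consistency is automatic for exact methods. Suppose that the pairs $(p,u)$ arising from constant solutions of \eqref{scheme} are exactly those with $p_1=\dots=p_n$ and $\sum u_i=0$, and that they determine $y$. Suppose also that the method converges when all $H_i=\varepsilon I$, for every small $\varepsilon\ge0$. The case $\varepsilon=0$ gives $P^k\to ab^\top$ with $Ra=\one$. The equation $(I-P)y=Qu$ is solvable exactly when $\sum u_i=0$, so $b^\top Q=-\eta\one^\top$ with $\eta\ne0$. If $\eta<0$, then $T(\varepsilon I)$ has an eigenvalue above $1$ for small $\varepsilon>0$, which is excluded.
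\end{remark}

\begin{definition}[Stable scheme]
A scheme is \emph{stable} if all $\gamma_i>0$, every constant solution of \eqref{scheme} has $p_1=\dots=p_n$ and $\sum u_i=0$, and the scheme converges whenever the $H_i$ are subdifferentials of proper lower semicontinuous convex functions on a Euclidean space and \eqref{inclusion} has a solution.
\end{definition}

This is the unconditional stability of \cite{ryu}, required only for convex problems. DR and ADMM are stable, as are the methods of \cite{ryu,mt,bcn} in their averaged parameter ranges.

Primal algorithms enter as follows. A pair $(p,u)$ lies in the graph of $D_F$ exactly when $u=-Ax-d_F$ for some $x$ with $-A^*p\in F(x)$. By \cite[Theorem~3.1]{cdl}, prescribing $p+\gamma u$ amounts to evaluating the generalized resolvent $(A^*A+\gamma^{-1}F)^{-1}$. Thus AMA, ADMM and PBBS are schemes for $(D_F,D_G)$; see Table~\ref{tab:schemes}. The state of ADMM also contains the previous value $u_2^-$ of $u_2$.

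\begin{table}[htb]
\centering
\begin{tabular}{llll}
\textbf{Method}&$p_1$&$p_2$&$(1-\zeta)W(\zeta)/\gamma$\\
\midrule
FBS, AMA&$y$&$y-\gamma(u_1+u_2)$&$\left(\begin{smallmatrix}1&1\\ \zeta&\zeta\end{smallmatrix}\right)$\\[4pt]
BBS, PBBS&$y-\gamma u_1$&$y-\gamma(u_1+u_2)$&$\left(\begin{smallmatrix}\zeta&1\\ \zeta&\zeta\end{smallmatrix}\right)$\\[4pt]
DR&$y-\gamma(u_1+2u_2)$&$y-\gamma u_2$&$\left(\begin{smallmatrix}\zeta&2\zeta-1\\ 1&\zeta\end{smallmatrix}\right)$\\[4pt]
ADMM&$y-\gamma(u_1+u_2^-)$&$y-\gamma(u_1+u_2)$&$\left(\begin{smallmatrix}\zeta&2-1/\zeta\\ \zeta&\zeta\end{smallmatrix}\right)$
\end{tabular}
\caption{Classical schemes. In each, $y^{k+1}=y^k-\gamma(u_1^k+u_2^k)$.}
\label{tab:schemes}
\end{table}

\section{Gabay equivalence}\label{sec:gabay}

Objects attached to a scheme $S'$ carry a prime.

\begin{definition}\label{def:equiv}
Schemes $S$ and $S'$ are \emph{Gabay equivalent} if $W'=\Delta W\Delta^{-1}$ for some $\Delta(\zeta)=\diag(\zeta^{m_1},\dots,\zeta^{m_n})$ with integers $m_i$.
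\end{definition}

For example, $\Delta=\diag(1,\zeta)$ takes DR to ADMM.

\subsection{Gabay identities for equivalent schemes}

The following proof is the usual polynomial-matrix argument of linear systems theory \cite{pw}. We include it to cover set-valued operators and all initial states.

\begin{proposition}[Gabay identities]\label{prop:identities}
Let $S$ and $S'$ be Gabay equivalent, and let the $H_i$ be arbitrary. Each run of $S$ induces, for large $k$, a run of $S'$ in which
\[
(p_i'^{\,k},u_i'^{\,k})=(p_i^{k+m_i},u_i^{k+m_i})
\]
and $y'^{\,k}$ is a fixed linear combination of finitely many shifts of $(p^k,u^k)$. The reverse conversion recovers the original run for large $k$. In particular, $S$ and $S'$ converge on the same problems and have the same rates.
\end{proposition}

\begin{proof}
Let $\zeta$ act on tails of sequences as the forward shift. Real Laurent polynomials form a principal ideal domain. By Assumption~\ref{ass}(ii) and the Smith normal form, $(\zeta I-P,\,-Q)$ has a Laurent right inverse, and $Y_1(\zeta I-P')+Y_2R'=I$ for some Laurent matrices $Y_1,Y_2$. Put
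\begin{equation}\label{dictionary}
p'=\Delta p,\qquad u'=\Delta u,\qquad y'=Y_1Q'u'+Y_2(p'+L'u').
\end{equation}
The inclusions $u_i'\in H_i(p_i')$ are inherited.

After substituting $p=Ry-Lu$, the defect in the equations \eqref{scheme} for $S'$ is $E_1y+E_2u$, with Laurent matrices $E_1,E_2$. The formal substitution $y=(\zeta I-P)^{-1}Qu$ gives $p'=W'u'$ and $y'=(\zeta I-P')^{-1}Q'u'$, so it annihilates the defect. Hence $(E_1,E_2)=E(\zeta I-P,\,-Q)$ with $E=E_1(\zeta I-P)^{-1}$. Multiplying by the right inverse shows that $E$ is a Laurent matrix. The defect is therefore $E((\zeta I-P)y-Qu)$, which vanishes for large $k$.

Every run of $S'$ satisfies the last formula in \eqref{dictionary}, and similarly for $S$. Thus $(p,u)$ determines the tail of $y$, and the two conversions are mutually inverse. Finite linear combinations of shifts preserve convergence and do not increase rates.
\end{proof}

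\subsection{Recognizing equivalence from slow runs}

We write $\zeta^\Z$ for the set of integer powers of $\zeta$.

\begin{lemma}\label{lem:recognize}
Let $\zeta_N=e^{\tau/N}$, where $\tau=-1$ or $\tau=2\pi\mathrm i$. Suppose that, for infinitely many $N$,
\[
W(\omega_N)=\Delta_NW'(\zeta_N)\Delta_N^{-1},
\]
where $\Delta_N$ is diagonal with entries in $\zeta_N^\Z$, $\omega_N\in\zeta_N^\Z\setminus\{1\}$, and $\omega_N\to1$. Then $S$ and $S'$ are Gabay equivalent.
\end{lemma}

\begin{proof}
We have $W_{11}(\omega_N)=W_{11}'(\zeta_N)$, so \eqref{pole} gives $\log\omega_N=(\eta/\eta')\tau/N+O(N^{-2})$. The number $(N/\tau)\log\omega_N$ is an integer. Thus $j=\eta/\eta'$ is a positive integer, and $\omega_N=\zeta_N^j$ for large $N$.

By \eqref{pole} again, $W_{i1}(\omega_N)/W_{i1}'(\zeta_N)=1+O(1/N)$. The ratio of the $i$th to the first diagonal entry of $\Delta_N$ is therefore $\zeta_N^{m_i}$ with $m_i$ bounded. Along a subsequence the $m_i$ are constant. The rational identity $W(\zeta^j)=\Delta(\zeta)W'(\zeta)\Delta(\zeta)^{-1}$ then holds at infinitely many points, and hence identically. If $j\ge2$, the $(1,1)$ entry on the left has a pole at $e^{2\pi\mathrm i/j}$ and that on the right does not. So $j=1$.
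\end{proof}

For small $q\in\R^n$, write $T(q)$ for the iteration matrix of the scalar problem $H_i(p)=q_ip$. It has a simple dominant eigenvalue
\[
\mu(q)=1-\eta\textstyle\sum_iq_i+O(\|q\|^2),
\]
with right and left eigenvectors $a_q,b_q$ that depend smoothly on $q$, equal $a,b$ at $q=0$, and satisfy $b_q^\top a_q=1$. The points called from the state $a_q$ form the vector $\xi(q)=(I+L\diag q)^{-1}Ra_q$, which is close to $\one$. If $\mu(q)\neq1$, then
\begin{equation}\label{eigen}
\xi(q)=W(\mu(q))\diag(q)\,\xi(q).
\end{equation}
The next lemma shows that small extra curvature speeds up every slow run, however it varies in time.

\begin{lemma}\label{lem:slow}
There are $\varepsilon_0,K>0$ and $\theta\in(0,1)$ with the following property. Let $q,c^0,c^1,\ldots\in[0,\varepsilon_0]^n$, let $s_k=\sum_ic_i^k$, and consider a real solution of \eqref{scheme} with $u_i^k=(q_i+c_i^k)p_i^k$. Then $\theta<\mu(q)\le1$, and either $\|y^k\|=O(\theta^k)$, or there are $\beta_k\ne0$ and $\nu_k\in[0,1]$ such that, for all large $k$,
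\begin{gather}
\|y^k\|\le K|\beta_k|,\qquad
\Big|\frac{\beta_{k+1}}{\beta_k}-\mu(q)+\eta s_k\Big|\le\frac{\eta s_k}2,\label{slow1}\\
\Big|\log\frac{p_i^k}{\beta_k\xi_i(q)}\Big|\le K(\nu_k+s_k),\qquad \nu_{k+1}\le\theta\nu_k+Ks_k.\label{slow2}
\end{gather}
\end{lemma}

\begin{proof}
Choose a norm and $\theta_0\in(\frac12,1)$ with $\|P-ab^\top\|<\theta_0$. Write $y^k=\beta_ka_q+v^k$ with $\beta_k=b_q^\top y^k$. We have $T(q+c)-T(q)=Q\diag(c)R+O(\varepsilon_0\|c\|)$ and $b^\top Q\diag(c)Ra=-\eta\sum c_i$. Hence, with $K_0$ independent of all small $\varepsilon_0$,
\begin{align*}
|\beta_{k+1}-(\mu(q)-\eta s_k)\beta_k|&\le K_0s_k(\varepsilon_0|\beta_k|+\|v^k\|),\\
\|v^{k+1}\|&\le\theta_0\|v^k\|+K_0s_k(|\beta_k|+\|v^k\|).
\end{align*}
Put $\theta=(1+\theta_0)/2$. Fix a small $\delta\le\min\{1,\eta/(4K_0)\}$, and then take $\varepsilon_0\le\delta$ small in terms of $\delta$.

Whenever $\|v^k\|>\delta|\beta_k|$, the second inequality gives $\|v^{k+1}\|\le\theta\|v^k\|$. If this happens for all $k$, or if some $y^k$ vanishes, the first alternative holds.

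Otherwise $\nu_k:=\|v^k\|/|\beta_k|\le\delta$ for some $k$. The first inequality then gives \eqref{slow1}, and in particular $\beta_{k+1}/\beta_k\ge\theta_0/\theta$. Dividing the second by $|\beta_{k+1}|$ gives $\nu_{k+1}\le\theta\nu_k+4K_0s_k\le\delta$. These bounds therefore persist. Finally, $p^k/\beta_k=\xi(q)+O(\nu_k+s_k)$ is close to $\one$, which gives the rest of \eqref{slow2}.
\end{proof}

\section{Convergence determines the scheme}\label{sec:convergence}

We first build a linear problem on which $S'$ runs through a cycle that inequivalent schemes cannot follow. We then add one coordinate, along which every run slides toward the solution unless it follows that cycle. Cycles at roots of unity were used in \cite{gtd} to construct counterexamples for the heavy-ball method. Our task is also to make the competing schemes converge from every initial state.

\subsection{Cycles that belong to one scheme}

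Let $\zeta=e^{2\pi\mathrm i/N}$. A \emph{linear $N$-cycle} of $S'$ consists of a matrix $U\in\C^{n\times\ell}$ of rank $n$ and complex-linear maps $M_i$ on $\C^\ell$ such that
\[
M_iX_i=U_i,\qquad\text{where } X=W'(\zeta)U.
\]
Here the rows $X_i,U_i$ are regarded as vectors in $\C^\ell$. The sequence $\zeta^k((\zeta I-P')^{-1}Q'U,\,X,\,U)$ is then a periodic run of $S'$ for $(M_i)$. It calls the $i$th operator on the finite set $Z_i=\zeta^\Z X_i$.

\begin{lemma}\label{lem:nofollow}
Suppose that $S$ and $S'$ are not Gabay equivalent. Then the following holds for all large $N$ and every linear $N$-cycle of $S'$ with $I+LM$ invertible: no bounded run of $S$ for $(M_i)$, indexed by $k\in\Z$, has $p_i^k\in Z_i$ for all $i$ and $k$.
\end{lemma}

\begin{proof}
Such a run has $p^k=D_kX$ and $u^k=D_kU$, with $D_k$ diagonal and entries in $\zeta^\Z$. A bounded two-sided orbit of the matrix $T(M)$ is a finite sum $y^k=\sum_\omega\omega^ky_\omega$ over distinct $\omega$ with $|\omega|=1$. Since $U$ has a right inverse, $D_k=\sum_\omega\omega^kD_{(\omega)}$ with each $D_{(\omega)}$ diagonal. Comparing coefficients in \eqref{scheme} gives
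\[
(\omega I-P)y_\omega=QD_{(\omega)}U,\qquad D_{(\omega)}X=Ry_\omega-LD_{(\omega)}U.
\]
For $\omega=1$, multiplying by $b^\top$ gives $\one^\top D_{(1)}U=0$, so $D_{(1)}=0$. For $\omega\ne1$, cancelling $U$ gives
\[
D_{(\omega)}W'(\zeta)=W(\omega)D_{(\omega)}.
\]
For large $N$ no entry of $W'(\zeta)$ vanishes. Hence $D_{(\omega)}$ is either zero or invertible, and in the latter case $W_{11}(\omega)=W_{11}'(\zeta)$.

Now $|W_{11}'(\zeta)|\to\infty$ as $N\to\infty$. By \eqref{pole}, $W_{11}$ is bounded on the unit circle away from $1$ and injective near $1$. Thus only one $\omega$ contributes, and it tends to $1$. It follows that $D_k=\omega^kD_0$, that $\omega\in\zeta^\Z$, and that $W(\omega)=D_0W'(\zeta)D_0^{-1}$. By Lemma~\ref{lem:recognize}, this happens for only finitely many $N$.
\end{proof}

To realize cycles with gradients, we need a consequence of stability.

\begin{lemma}\label{lem:schur}
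Let $S$ be stable and $i\ne j$. Then $h=W_{ii}-W_{ij}W_{ji}/W_{jj}$ is analytic at $1$, with $h(1)=0$ and $\frac{dh}{d\zeta}(1)<0$.
\end{lemma}

\begin{proof}
Set $u(\zeta)=\e_i-(W_{ji}/W_{jj})\e_j$, $y(\zeta)=(\zeta I-P)^{-1}Qu(\zeta)$ and $p(\zeta)=W(\zeta)u(\zeta)$. Since $u(1)=\e_i-\e_j$ is orthogonal to $\one$, the triple $w(\zeta)=(y,p,u)(\zeta)$ is analytic at $1$. Moreover, $\zeta^kw(\zeta)$ solves \eqref{scheme}, with $p_j(\zeta)=0$ and $p_i(\zeta)=h(\zeta)$. At $\zeta=1$ this solution is constant, so $h(1)=p_j(1)=0$.

Let $H_j$ be the normal cone operator of $\{0\}\subset\R$, and let $H_l=0$ for $l\ne i,j$. If $h$ has positive derivative at $1$, choose $\zeta>1$ with $h(\zeta)>0$. Then $\zeta^kw(\zeta)$ is an unbounded run for $H_i=I/h(\zeta)$. If the derivative is zero, then $\frac{d}{d\zeta}(\zeta^kw(\zeta))|_{\zeta=1}$ is a run for $H_i=H_j$ with $u_i^k=k$. Both problems are convex and solvable, so both cases contradict stability.
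\end{proof}

\begin{lemma}\label{lem:cycles}
Let $\varepsilon>0$. For all large $N$, the scheme $S'$ has
\begin{enumerate}[label=(\alph*)]
\item a linear $N$-cycle with $\ell=n$ and $\|M_i\|=O(1/N)$;
\item if $S'$ is stable, a linear $N$-cycle with $\ell=2n$ and Hermitian $M_i\succeq-\varepsilon I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $U=I$ and $M_i=U_iX_i^*/\|X_i\|^2$. By \eqref{pole}, $\|X_i\|$ has order $N$.

(b) For each $i$ choose $j\ne i$, and let $h_i$ be the function of Lemma~\ref{lem:schur} for $S'$. Evaluate everything at $\zeta$. Give $U$ the two columns
\[
\e_i/W'_{ii}\qquad\text{and}\qquad\sqrt{\kappa_i}\,\big(\e_i-(W'_{ji}/W'_{jj})\e_j\big)
\]
for each $i$, with $\kappa_i>0$ to be chosen. Columns of the first kind give $U$ rank $n$ and ensure $\|X_i\|\ge1$. In the two columns belonging to $i$, and in every row other than the $i$th, either the entry of $U$ or that of $X$ vanishes. Consequently
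\[
X_i^*U_i=1/W'_{ii}+\kappa_i\overline{h_i}.
\]
Both $1/W'_{ii}$ and $h_i$ are negative multiples of $2\pi\mathrm i/N$ up to $O(N^{-2})$. Thus a choice of $\kappa_i>0$, bounded as $N\to\infty$, makes $X_i^*U_i$ real and $O(N^{-2})$. For large $N$, the vector $v_i=U_i+\varepsilon X_i$ has $X_i^*v_i>0$. Take $M_i=v_iv_i^*/(X_i^*v_i)-\varepsilon I$.
\end{proof}

\subsection{Independence of inequivalent schemes}

\begin{theorem}[Independence]\label{thm:indep}
Let $\G$ and $\B$ be finite nonempty sets of schemes, with no member of $\G$ Gabay equivalent to a member of $\B$, and let $\sigma>0$. There are Lipschitz $C^\infty$ maps $H_1,\dots,H_n$, whose sum vanishes only at $0$, such that each of these schemes has exactly one run from each initial state, and
\begin{enumerate}[label=(\roman*)]
\item every run of every scheme in $\G$ converges linearly to $0$;
\item every scheme in $\B$ has a nonconstant attracting periodic run, and so fails to converge from a nonempty open set of initial states.
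\end{enumerate}
The $H_i$ can be chosen $\sigma$-Lipschitz on $\R^{(2n+1)|\B|}$. If all the schemes are stable, they can instead be chosen as gradients of coercive $\sigma$-weakly convex functions on $\R^{(4n+1)|\B|}$.
\end{theorem}

\begin{proof}
We build one problem for each $S'\in\B$ and take their product at the end. The operators will be $C\varepsilon$-Lipschitz, or gradients of $C\varepsilon$-weakly convex functions, with $C$ an absolute constant. Choose $\varepsilon>0$ so small that $C\varepsilon\le\sigma$ and that, for all schemes in $\G\cup\B$, we have $C\varepsilon\gamma_i<1$, $3\varepsilon\le\varepsilon_0$, and $T(2\varepsilon\one)$ has spectral radius below $1$.

\emph{Step 1: the linear problem.} Take $N$ large and a linear $N$-cycle of $S'$ from Lemma~\ref{lem:cycles}. Use (a) for the Lipschitz version of the theorem and (b) for the gradient version. We may assume that Lemma~\ref{lem:nofollow} applies to every $S\in\G$. On the real space $\C^\ell\times\R$, put
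\[
H_i^0(z,t)=\big((M_i+2\varepsilon I)z,\ 2\varepsilon t\big).
\]
Every scheme in $\G\cup\B$ has spectral radius below $1$ on $H^0$. In case (a) this follows by continuity, since $M_i\to0$ as $N\to\infty$. In case (b) the problem is a strongly convex quadratic, so all runs converge by stability. A limit has $p=u=0$, hence $Py=y$ and $Ry=0$, hence $y=0$.

\emph{Step 2: the nonlinear problem.} Fix smooth functions $\chi_0,\alpha$ with values in $[0,1]$. Let $\chi_0=1$ on $[0,1]$ and $\chi_0=0$ on $[2,\infty)$. Let $\alpha$ vanish only at $1$ and equal $1$ outside $(\frac12,\frac32)$. Choose smooth $d_i:\C^\ell\to[0,1]$ that vanish exactly on $Z_i$ and equal $1$ outside a compact set. With $r_0>\max_i\|X_i\|$, define
\begin{gather*}
\psi(z)=-\varepsilon\|z\|^2\chi_0(\|z\|/r_0),\qquad \chi(t)=\chi_0(4|t-t_0|/t_0),\\
V_i(z,t)=\int_0^t2\varepsilon s\,\alpha(s/t_0)\,ds+\chi(t)\big(\psi(z)+\delta(t-t_0)d_i(z)\big),\\
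H_i(z,t)=\big((M_i+2\varepsilon I)z,\ 0\big)+\nabla V_i(z,t).
\end{gather*}
We choose $t_0$ large and then $\delta>0$ small.

The Hessians of $\psi$ and of the integral are bounded by absolute multiples of $\varepsilon$. The terms containing $\delta$ or a derivative of $\chi$ can be made arbitrarily small. So $\|\nabla^2V_i\|$ is at most an absolute multiple of $\varepsilon$. The difference $H_i-H_i^0$ is bounded, and it vanishes for $|t|<t_0/2$. In case (b), $H_i$ is therefore the gradient of a coercive function.

Write $\partial_tV_i=c_i(z,t)\,t$. Outside the support of $\chi$ we have $c_i=2\varepsilon$. On that support,
\[
c_i=2\varepsilon\alpha(t/t_0)+\frac{\delta\chi\,d_i}{t}+\frac{\chi'}{t}\big(\psi+\delta(t-t_0)d_i\big).
\]
Where $\chi'\ne0$, the first term is bounded below independently of $t_0$ and dominates the last. Therefore
\begin{equation}\label{detector}
0\le c_i\le3\varepsilon,\qquad c_i(z,t)=0\iff(z,t)\in Z_i\times\{t_0\}.
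\end{equation}
At a point of $Z_i\times\{t_0\}$, the value of $H_i$ is $(M_iz,0)$ and its derivative is $M_i\oplus0$. Hence $S'$ has the periodic run given by the linear cycle in the $z$-component and the constant state $t_0a'$ in the $t$-component.

Suppose that $\sum_iH_i(z,t)=0$. If $t=0$, then $z=0$, because each $M_i+2\varepsilon I$ is strongly monotone. If $t\ne0$, then \eqref{detector} gives $t=t_0$ and $z=\zeta^{k_i}X_i$ for each $i$. This yields $\sum_i\zeta^{k_i}U_i=0$, which contradicts the rank of $U$. So $0$ is the only zero.

\emph{Step 3: every $S\in\G$ converges.} Its iteration map $T$ differs from the matrix $T(H^0)$ by a bounded function, so all runs are bounded. The $t$-component of a run satisfies Lemma~\ref{lem:slow} with $q=0$ and $c_i^k=c_i(p_i^k)$. By \eqref{slow1}, either this component tends to $0$ or $\sum_ks_k<\infty$.

In the first case, all calls eventually have $|t|<t_0/2$. The run is then governed by $T(H^0)$ and converges linearly to $0$. In the second case, $c_i(p_i^k)\to0$ for every $i$. A diagonal subsequence of time shifts of the run converges to a bounded run indexed by $\Z$, whose calls lie in $Z_i\times\{t_0\}$ by \eqref{detector}. Its $z$-component is a run for $(M_i)$, contradicting Lemma~\ref{lem:nofollow}.

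\emph{Step 4: the cycle can be made attracting.} For small $r>0$, add to $V_i$ the function
\[
p\longmapsto\sum_{\bar p\in Z_i\times\{t_0\}}\varepsilon\|p-\bar p\|^2\chi_0(\|p-\bar p\|/r).
\]
The summands have disjoint supports. The added Hessian is bounded by an absolute multiple of $\varepsilon$, and the added gradient is $O(r)$. The gradient vanishes at each $\bar p$, so the periodic run of $S'$ survives. The derivative of $H_i$ at each $\bar p$ is now $H_i^0$. The derivative of the iteration map along the cycle is thus the constant matrix $T'(H^0)$, and the cycle is attracting. For small $r$ no new zero of $\sum_iH_i$ appears, because this sum was bounded away from zero near the points $\bar p$.

We check that Step 3 survives as well. Fix $S\in\G$ and a norm in which $T(H^0)$ is a contraction. The perturbed maps $T_r$ converge uniformly to $T$ as $r\to0$. They all agree with $T(H^0)$ on a small open ball $\Omega_0$ about $0$. Since $T_r-T(H^0)$ is uniformly bounded, all their orbits enter one compact ball $\Omega$. By Step 3, compactness and the invariance of $\Omega_0$, some $j$ satisfies $T^j(\Omega)\subset\Omega_0$. Then $T_r^j(\Omega)\subset\Omega_0$ for small $r$, so all orbits of $T_r$ converge linearly to $0$.

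\emph{Step 5: the product.} Take the product of these problems over $S'\in\B$. Schemes in $\G$ converge in every factor. A scheme in $\B$ has an attracting cycle in its own factor and, by Step 1, an attracting fixed point at $0$ in every other factor.
\end{proof}

\begin{corollary}[Penalty and block order in ADMM]\label{cor:admm}
Fix finitely many distinct pairs, each consisting of a penalty $\rho>0$ and one of the two block orders, and divide them into two nonempty groups in any way. There are coercive $C^\infty$ functions $f,g$ on a Euclidean space, with Lipschitz gradients, for which $f+g$ has exactly one stationary point and ADMM for minimizing $f(x)+g(z)$ subject to $x=z$ behaves as follows. For every listed pair, all subproblems are strongly convex. For pairs in the first group, ADMM converges linearly to the global minimizer from every initial point. For pairs in the second group, it has an attracting cycle.
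\end{corollary}

\begin{proof}
Put $p=(x^{k+1},z^{k+1})$ and $u=(\nabla f(x^{k+1}),\nabla g(z^{k+1}))$. The optimality conditions of the two subproblems give $\lambda^{k+1}=u_2$ and
\[
p_1=z^k-(u_1+\lambda^k)/\rho,\qquad p_2=z^k-(u_1+u_2)/\rho.
\]
This is the stable scheme in the last row of Table~\ref{tab:schemes}, with $\gamma=1/\rho$. Different penalties give different entries $W_{11}$. For a fixed penalty, the entries $W_{12}$ of the two orders have ratio $(2\zeta-1)/\zeta^2$, which is not a power of $\zeta$. The listed schemes are therefore pairwise inequivalent. Apply Theorem~\ref{thm:indep} with $\sigma$ smaller than every listed penalty.
\end{proof}

\begin{remark}
The problem depends on the list, and only its negative curvature is small. There is thus no conflict with \cite{lipong,tp}, where the penalty is large relative to a Lipschitz constant. The gradient version of Theorem~\ref{thm:indep} cannot extend to all schemes. When its subproblems are strongly convex, BBS strictly decreases $f_1(p_1)+f_2(p_2)+\frac1{2\gamma}\|p_1-p_2\|^2$ whenever it moves, and so has no cycles.
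\end{remark}

\section{Rates determine the scheme}\label{sec:rates}

All stable schemes converge on solvable finite-dimensional convex problems, so there we compare their rates.

\subsection{Convex problems on the line}

\begin{theorem}[Rigidity of rates]\label{thm:rates}
Suppose that $S$ and $S'$ are not Gabay equivalent. There are two problems $H^0$ and $H$ on $\R$, each consisting of Lipschitz derivatives of strongly convex functions, such that
\[
r_{S'}(H)=r_{S'}(H^0)<1\qquad\text{and}\qquad r_S(H)<r_S(H^0)<1.
\]
\end{theorem}

\begin{proof}
Let $\zeta=e^{-1/N}$ with $N$ large, and let $u\in(1,2)^n$. By \eqref{pole}, the entries of $x=W'(\zeta)u$ are positive and of order $N$. So $q_i=u_i/x_i$ is positive and of order $1/N$. On the problem $H_i^0(p)=q_ip$, the scheme $S'$ has a run with $p^k=\zeta^kx$, and $\zeta$ is its dominant eigenvalue. Let $\omega=\mu(q)<1$ and $\xi=\xi(q)$ be the data of $S$.

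We claim that $N$ can be taken arbitrarily large, and $u$ chosen, so that no $t>0$ satisfies
\begin{equation}\label{match}
t\xi_i\in\zeta^\Z x_i\quad\text{and}\quad t\omega\xi_i\in\zeta^\Z x_i\qquad\text{for all }i.
\end{equation}
Indeed, \eqref{match} gives $\omega\in\zeta^\Z$ and $t\xi=Dx$, with $D$ diagonal and entries in $\zeta^\Z$. Then \eqref{eigen} reads $DW'(\zeta)u=W(\omega)Du$. For fixed $N$ there are countably many pairs $(\omega,D)$, and countably many proper subspaces cannot cover $(1,2)^n$. If the claim failed, then for every large $N$ one of the pairs that occur would satisfy $DW'(\zeta)=W(\omega)D$. Since $\omega\to1$, this contradicts Lemma~\ref{lem:recognize}.

Fix such $N$ and $u$, with $q\in[0,\varepsilon_0]^n$ for both schemes. Define
\[
H_i(p)=(q_i+c_i(p))\,p,\qquad c_i(p)=\kappa\sin^2\!\big(\pi N\log(|p|/x_i)\big),\qquad c_i(0)=0.
\]
For small $\kappa>0$, the continuous function $H_i$ has derivative in $[q_i/2,2q_i]$ away from $0$. It is therefore the Lipschitz derivative of a strongly convex function. For $p\neq0$, we have $c_i(p)=0$ exactly when $|p|\in\zeta^\Z x_i$. So the run of $S'$ with $p^k=\zeta^kx$ is also a run for $H$. By Lemma~\ref{lem:slow}, no run of $S'$ on either problem is slower, and $r_{S'}(H)=r_{S'}(H^0)=\zeta$. Likewise $r_S(H^0)=\omega$.

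It remains to bound $r_S(H)$. The function
\[
\Psi(t)=\sum_i\big(c_i(t\xi_i)+c_i(t\omega\xi_i)\big),\qquad t>0,
\]
is continuous and periodic in $\log t$, and it has no zero because \eqref{match} fails. Hence $\Psi\ge\kappa_0>0$. Consider a run of $S$ in the second alternative of Lemma~\ref{lem:slow}. Each $c_i$ is Lipschitz in $\log|p|$, so \eqref{slow1} and \eqref{slow2} give, for large $k$,
\[
\kappa_0\le\Psi(|\beta_k|)\le K_1(s_k+s_{k+1}+\nu_k+\nu_{k+1}),
\]
with $K_1$ independent of the run. The recursion for $\nu_k$ gives $\sum_{k\le j}\nu_k\le O(1)+\frac{K}{1-\theta}\sum_{k\le j}s_k$. Summing, we obtain $\liminf_j\frac1j\sum_{k\le j}s_k\ge\kappa_1$ for some $\kappa_1>0$ independent of the run. By \eqref{slow1}, $|\beta_{k+1}|\le\omega e^{-\eta s_k/2}|\beta_k|$. Thus
\[
r_S(H)\le\max\{\theta,\ \omega e^{-\eta\kappa_1/2}\}<\omega.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
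Proposition~\ref{prop:identities} shows that (i) implies (ii), and that (ii) implies (iii)--(v). If (i) fails, then Theorem~\ref{thm:indep} with $\G=\{S'\}$ and $\B=\{S\}$ contradicts (iii), and also (v) when the schemes are stable. Theorem~\ref{thm:rates} contradicts (iv).
\end{proof}

The three dualities of \cite{cdl} need no convexity. The next corollary shows that this is a general law for schemes, even if the dictionary between the iterates is initially allowed to be nonlinear.

\begin{corollary}[Transfer principle]
Suppose that, for each problem in Theorem~\ref{thm:main}(iv), there are an integer $j\ge0$ and Lipschitz maps $\Theta,\Theta'$ between the state spaces, depending on the problem in any way, such that
\[
\Theta\circ T=T'\circ\Theta,\qquad\Theta'\circ T'=T\circ\Theta',\qquad\Theta'\circ\Theta=T^j,\qquad\Theta\circ\Theta'=(T')^j.
\]
Then $S$ and $S'$ are linked by fixed linear Gabay identities for all set-valued operators.
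\end{corollary}

\begin{proof}
If $(y^k)$ is an orbit of $T$, then $(\Theta y^k)$ is an orbit of $T'$ and $y^{k+j}=\Theta'(\Theta y^k)$. Hence $r_S\le r_{S'}$. Equality follows by symmetry, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Two further dualities for linear problems}

The functions in Theorem~\ref{thm:rates} cannot all be taken quadratic. We say that $W'$ is a \emph{filtering} of $W$ if $W'=DWD^{-1}$ for an invertible diagonal matrix $D$ of real rational functions. The \emph{transpose} of a scheme is $(P^\top,R^\top,Q^\top,L^\top)$. It has transfer matrix $W^\top$ and makes its calls in reverse order, with the same stepsizes. It resembles the H-duality of finite-horizon gradient methods \cite{kopr}. The next theorem is an analogue of the result of Hartfiel and Loewy \cite{hl} on matrices with equal principal minors.

\begin{theorem}[Dualities on linear problems]\label{thm:linear}
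Consider linear problems $H_i=M_i$ on $\R^n$.
\begin{enumerate}[label=(\roman*)]
\item $T(M)$ and $T'(M)$ have the same spectral radius for all sufficiently small strongly monotone $M_i$ if and only if $W'$ is a filtering of $W$.
\item They have the same spectral radius for all sufficiently small symmetric positive definite $M_i$ if and only if $W'$ is a filtering of $W$ or of $W^\top$.
\end{enumerate}
When the relevant condition holds, $T(M)$ and $T'(M)$ have the same eigenvalues on all problems of that class, of any size and finite dimension, except possibly at eigenvalues of $P$ or $P'$ other than $1$.
\end{theorem}

\begin{proof}
($\impliedby$). In dimension $\ell$, Schur complements give
\begin{equation}\label{charpoly}
\det(I+LM)\det(\zeta I-T(M))=\det(\zeta I-P)^\ell\det\big(I-(W(\zeta)\otimes I)M\big).
\end{equation}
Filtering preserves the last determinant, and so does transposition if $M$ is symmetric. Both $\det(\zeta I-P)$ and $\det(\zeta I-P')$ have a simple zero at $1$. This proves the final assertion. For small $M$ the spectral radii are attained near $1$, so they agree.

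($\implies$). Let $q$ be near $(1,2,\dots,n)$. Let $\Gamma$ be near $I$, with no zero entry, and symmetric in case (ii). Set
\[
M_i^1=q_i\Gamma^{1/2}\e_i\e_i^\top\Gamma^{1/2},\qquad\bar M=\sum_iM_i^1,\qquad M_i^s=\frac{1-s}{n}\bar M+sM_i^1.
\]
The matrix $\bar M=\sum_iM_i^s$ is strongly monotone, with simple positive eigenvalues. By the reduction process for a semisimple eigenvalue \cite[Chapter~II]{kato}, the eigenvalues of $T(tM^s)$ near $1$ are those of a real matrix $I-t\eta\bar M+O(t^2)$, uniformly in the parameters. For a fixed small $t>0$, the spectral radius is therefore a simple real eigenvalue below $1$, analytic in $s\in[0,1]$. The same holds for $S'$. The hypothesis applies for $s$ near $0$, so the two eigenvalues also agree at $s=1$.

By \eqref{charpoly} and Sylvester's determinant identity, their common value is a zero of
\[
\Phi(\zeta,q)=\det\big(I-t(W(\zeta)\circ\Gamma)\diag q\big)
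\]
and of its counterpart $\Phi'$ for $S'$. Here $\circ$ is the entrywise product.

As a polynomial in $q$ over the field $\R(\zeta)$, $\Phi$ has constant term $1$ and degree one in each variable. A nontrivial factorization would place some $q_i$ and $q_j$ in different factors. The coefficient of $q_iq_j$ would then be the product of those of $q_i$ and $q_j$. This forces $W_{ij}W_{ji}\Gamma_{ij}\Gamma_{ji}=0$, contrary to \eqref{pole}. So $\Phi$ is irreducible, and so is $\Phi'$.

Multiply each by the least common denominator of its coefficients. By Gauss's lemma we obtain irreducible polynomials in $\R[\zeta,q]$. They share a zero in $\zeta$ for an open set of $q$, so their resultant vanishes and they are proportional. Comparing constant terms gives $\Phi=\Phi'$. Thus $W\circ\Gamma$ and $W'\circ\Gamma$ have the same principal minors, identically in $\Gamma$.

Now compare monomials in $\Gamma$. We find $W_{ii}=W'_{ii}$ and $W_{ij}W_{ji}=W'_{ij}W'_{ji}$. For a directed cycle $C$ on at least three distinct indices, let $W(C)$ be the product of the entries along $C$, and let $\bar C$ be the reversed cycle. For distinct $i,j\ne1$, put
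\[
x_{ij}=\frac{W'_{1i}W'_{ij}W'_{j1}}{W_{1i}W_{ij}W_{j1}},\qquad
\tilde x_{ij}=\frac{W'_{1i}W'_{ij}W'_{j1}}{W_{i1}W_{ji}W_{1j}},
\]
so that $x_{ji}=1/x_{ij}$ and $\tilde x_{ji}=1/\tilde x_{ij}$. If all $x_{ij}=1$, then $W'$ is the filtering of $W$ by $D_{ii}=W'_{i1}/W_{i1}$. If all $\tilde x_{ij}=1$, it is likewise a filtering of $W^\top$. In case (i) we have $W'(C)=W(C)$ for every $C$, and we are done.

In case (ii), $W'(C)$ and $W'(\bar C)$ have the same sum and product as $W(C)$ and $W(\bar C)$. Hence $W'(C)\in\{W(C),W(\bar C)\}$. For a cycle $(1,i_1,\dots,i_r)$, this says that the product of the $x$'s or of the $\tilde x$'s along the path $i_1,\dots,i_r$ equals $1$. Suppose that $x_{ij}\ne1$ and $\tilde x_{kl}\ne1$. Then $\tilde x_{ij}=x_{kl}=1$, and the two pairs differ. If they meet, say $j=k$, the path $i,j,l$ gives a contradiction. If they are disjoint, the case just excluded shows that $x_{jk}=\tilde x_{jk}=1$, and the path $i,j,k,l$ gives a contradiction.
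\end{proof}

\begin{remark}[Exchanging two resolvents]
Three classical methods show that the levels of Table~\ref{tab:summary} are distinct.
\begin{enumerate}[label=(\roman*)]
\item The two orders of BBS are Gabay equivalent, with $\Delta=\diag(\zeta,1)$.
\item The two orders of DR are related by the filter $\diag(1,2\zeta-1)$, but not by a shift. They have the same spectra on monotone linear problems, yet different rates on some convex problem on the line.
\item Davis--Yin splitting \cite{dy} has $p_1=p_2=y-\gamma u_1$, $p_3=y-\gamma(2u_1+u_2+u_3)$ and $y^{k+1}=y^k-\gamma\sum_iu_i^k$, so
\[
\frac{1-\zeta}{\gamma}W=\begin{pmatrix}\zeta&1&1\\ \zeta&1&1\\ 2\zeta-1&\zeta&\zeta\end{pmatrix}.
\]
Exchanging its two resolvents transposes this matrix. The transpose is not a filtering of it, because the products along the cycle $(1,2,3)$ are $2\zeta-1$ and $\zeta^2$. The two orders therefore have the same spectra on all strongly convex quadratic problems, but different spectral radii on some strongly monotone linear problem.
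\end{enumerate}
\end{remark}

\section{Conclusion}

Among consistent stationary frugal schemes without redundant state, Gabay identities account for every coincidence of convergence on smooth inclusions and every coincidence of rates on convex problems. Two schemes not linked by these identities each succeed on a problem where the other cycles. For stable schemes this already happens in smooth weakly convex minimization. The only further coincidences of spectral radii on the linear classes considered here come from filtering and transposition.

Our proofs use the fact that each operator is called once per iteration with constant coefficients. Whether analogous classifications hold for methods with repeated calls, varying parameters or nonlinear extrapolation remains open.

\end{document}
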